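# CROUZEIX'S CHARACTERIZATION FAILS FOR MORREY QUASICONVEXITY ON $m\times n$ MATRICES WITH $m\ge3$, $n\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Crouzeix, a function is convex exactly when all its linear perturbations have convex sublevel sets. We study the analogous statement for variational problems with vector-valued unknowns. We show that it is false on $m\times n$ matrices whenever $m\ge3$ and $n\ge2$: there is a polynomial $f$ which is not Morrey quasiconvex, although $e^{f+g}$ is Morrey quasiconvex for every real-valued polyconvex $g$. Additionally, $f$ satisfies Morrey's inequality for every periodic gradient field with values in an affine hyperplane. For continuous functions in all dimensions, we show that the characterization is restored by adding one row.

2020 *Mathematics Subject Classification.* 26B25, 49J45.

*Key words and phrases.* $A$-quasiconvexity, Morrey quasiconvexity, supremal functional, linear perturbation.

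## 1. Introduction

Convexity and quasiconvexity govern lower semicontinuity in scalar variational problems. Let $f$ be continuous on $\mathbb R^n$. The functional $\int f(\nabla u)$ is weak* lower semicontinuous on real-valued Lipschitz functions exactly when $f$ is convex. For $\operatorname{ess\,sup}f(\nabla u)$, the condition is that $f$ is quasiconvex, that is, has convex sublevel sets. Crouzeix [5] connects the two conditions:

$$f\text{ is convex}\iff\text{every linear perturbation }f-\langle v,\cdot\rangle\text{ is quasiconvex.}\tag{1.1}$$

Several lines of research start from (1.1). In [3], Barron, Goebel and Jensen consider small perturbations. In [9], Khanh and Lassonde show that a line of perturbations suffices under a mild boundary condition. In [1], Apetrii restricts $v$ to a given set. In [10], Kuroiwa, Popovici and Suzuki call the resulting notion $A$-quasiconvexity, characterize it by subdifferentials, and recover (1.1).

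On the other hand, both conditions change for maps $u:\mathbb R^n\to\mathbb R^m$. In [12], Morrey identifies the condition for integral functionals. In [4], Barron, Jensen and Wang identify the condition for supremal functionals, which we call supremal quasiconvexity. Related notions are compared in [15]. The counterpart of (1.1) is the following statement for continuous functions on $m\times n$ matrices:

$$f\text{ is Morrey quasiconvex}\iff\text{every }f-\langle v,\cdot\rangle\text{ is supremally quasiconvex.}\tag{1.2}$$

We are not aware of earlier work on (1.2). Its right side implies rank-one convexity, so a counterexample must be rank-one convex without being Morrey quasiconvex. In [16], Šverák constructs such a function for $m\ge3$, $n\ge2$. However, we will see that his function does not satisfy the right side of (1.2).

In this paper, we disprove (1.2) for all $m\ge3$ and $n\ge2$. The statement remains false if we allow all polyconvex perturbations, together with all Morrey quasiconvex polynomials up to a prescribed degree. The same construction shows that, in these dimensions, Morrey quasiconvexity cannot be tested on affine hyperplanes. We also show that a single perturbation characterizes Morrey quasiconvexity if it acts on an additional row. We do not settle (1.2) for $m=2$, $n\ge2$.

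Our construction starts from an $n$-dimensional form of Šverák's subspace and trigonometric field [16]. We prove a sharp inequality near this subspace, and then force its almost extremal fields to leave the subspace in every direction. The separation of scales in the proof is in the spirit of Müller [13]. The torus which appears there is known, for $n=2$, from the complex version of Šverák's example, see [14].

Section 2 fixes notation and recalls known results. Section 3 contains the characterization by an additional row and the counterexample. In Section 4, we discuss Šverák's function, sums of functions, and the remaining cases.

## 2. Preliminaries

Let $\mathbb M=\mathbb R^{m\times n}$ with the Euclidean inner product, and $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$. An integral without a specified measure is the mean over $\mathbb T^n$. For a bounded measurable vector-valued function $Y$ on $\mathbb T^n$, a continuous function $F$, and $q\in\mathbb N$, we put

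$$\overline Y=\int Y,\qquad Y'=Y-\overline Y,\qquad J(F;Y)=\int F(Y)-F(\overline Y),$$

$$W_q(Y)=\int|Y'|^2\,(1+|\overline Y|+|Y'|)^q .$$

Complex conjugation is denoted by $z^*$. A *field* is a function $X=\overline X+\nabla\varphi$, where $\varphi:\mathbb T^n\to\mathbb R^m$ is Lipschitz.

Let $F:\mathbb M\to\mathbb R$ be continuous. It is *Morrey quasiconvex* if $J(F;X)\ge0$ for every field $X$, and *rank-one convex* if it is convex along every direction of rank one. A *null Lagrangian* is an affine function of the minors. A *polyconvex* function is a real-valued convex function of the minors, and hence a supremum of null Lagrangians [2]. We call $F$ *supremally quasiconvex* if $u\mapsto\operatorname{ess\,sup}_\Omega F(\nabla u)$ is sequentially weak* lower semicontinuous on $W^{1,\infty}(\Omega;\mathbb R^m)$ for every bounded Lipschitz domain $\Omega\subset\mathbb R^n$.

**Proposition 2.1** ([6, 12])**.** *A continuous function $F$ is Morrey quasiconvex if and only if $u\mapsto\int_\Omega F(\nabla u)\,dx$ is sequentially weak\* lower semicontinuous on these spaces. In this case, $F$ is rank-one convex.*

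**Proposition 2.2.** *Let $F$ be continuous on $\mathbb M$.*

(i) *If $e^F$ is Morrey quasiconvex, then $F$ is supremally quasiconvex.*

(ii) *If $F$ is supremally quasiconvex, then $F(Z)\le\operatorname{ess\,sup}F(Z+\nabla\varphi)$ for every $Z\in\mathbb M$ and every bounded Lipschitz map $\varphi:\mathbb R^n\to\mathbb R^m$.*

*Proof.* For (i), apply Proposition 2.1 to the Morrey quasiconvex functions $\max\{e^F-e^c,0\}$, $c\in\mathbb R$. For (ii), use $u_k(x)=Zx+\varphi(kx)/k$. □

We need two facts from Fourier analysis. The first is the periodic form of Mikhlin's theorem.

**Proposition 2.3** ([8])**.** *Let $\mathfrak m$ be smooth on $\mathbb R^n\setminus\{0\}$, with $|\xi|^{|\alpha|}|\partial^\alpha\mathfrak m(\xi)|\le c$ for $|\alpha|\le n+1$, and let $1<t<\infty$. Then the Fourier multiplier $\mathfrak m$ has norm at most $C(n,t)c$ on the functions of mean zero in $L^t(\mathbb T^n)$.*

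**Proposition 2.4.** *Let $B\in\mathbb M$ satisfy $B\xi\ne0$ for all $\xi\in\mathbb Z^n\setminus\{0\}$. For every $h\in C(\mathbb T^n)$ and $\eta>0$, there is a smooth $w:\mathbb T^n\to\mathbb R^m$ with $|h'-\langle B,\nabla w\rangle|\le\eta$.*

*Proof.* By uniform approximation, we may assume that $h$ is a trigonometric polynomial. Put $\hat w(\xi)=-i\hat h(\xi)B\xi/|B\xi|^2$ for $\xi\neq0$. □

## 3. Supremal $A$-quasiconvexity and Morrey quasiconvexity

We begin by extending the definition in [10] to matrices. The notion is different from the $\mathcal A$-quasiconvexity of [7], where $\mathcal A$ is a differential operator.

**Definition 3.1.** Let $A\subset\mathbb M$. A continuous function $f$ on $\mathbb M$ is *supremally $A$-quasiconvex* if $f-\langle v,\cdot\rangle$ is supremally quasiconvex for all $v\in A$.

**Theorem 3.2.** *Let $f$ be continuous on $\mathbb M$.*

(i) *If $f$ is Morrey quasiconvex, then $f$ is supremally $\mathbb M$-quasiconvex.*

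(ii) *If $f$ is supremally $\mathbb M$-quasiconvex, then $f$ is rank-one convex.*

(iii) *Let $v\in\mathbb R^n\setminus\{0\}$. Then $f$ is Morrey quasiconvex if and only if $F(Z,y)=f(Z)-\langle v,y\rangle$ is supremally quasiconvex on $\mathbb R^{(m+1)\times n}$, where $y$ is the last row.*

*Proof.* Statement (i) follows from Jensen's inequality and Proposition 2.2 (i).

For (ii), apply Proposition 2.2 (ii) to $\varphi(x)=h(\langle e,x\rangle)b$, where $h$ is periodic with two slopes. Every linear perturbation of $f$ is then quasiconvex on each line with direction $b\otimes e$. Now use (1.1) on that line.

In (iii), necessity follows from (i). Conversely, assume that $J(f;Z+\nabla\varphi)<0$. We may take $\varphi$ smooth. Choose a matrix $T$ near the identity such that $Tv$ has rationally independent coordinates and $h=f(Z+\nabla\varphi\,T)$ satisfies $\overline h<f(Z)$. By Proposition 2.4 with $m=1$, there is a smooth periodic $w$ with
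$$\max\,(h-\langle Tv,\nabla w\rangle)<f(Z).$$
The map $x\mapsto(\varphi(Tx),w(Tx))$ violates Proposition 2.2 (ii) for $F$ at $(Z,0)$. □

Our main theorem shows that the additional row cannot be dispensed with, even if all linear perturbations are used.

**Theorem 3.3.** *Let $m\ge3$, $n\ge2$ and $d\in\mathbb N$. There is a coercive polynomial $f$ on $\mathbb M$ which is not Morrey quasiconvex and has the following properties.*

(i) *The function $e^{f+g}$ is Morrey quasiconvex for every polyconvex $g$, and for every Morrey quasiconvex polynomial $g$ of degree at most $d$. In particular, $f$ is supremally $\mathbb M$-quasiconvex.*

(ii) *If $X$ is a field and $g(X)$ is constant almost everywhere for some nonconstant null Lagrangian $g$, then $J(f;X)\ge0$. In particular, this holds for every field with values in an affine hyperplane.*

The rest of this section is devoted to the proof. We may assume $d\ge2n$.

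Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and $e_0=-(e_1+\dots+e_n)$. For $0\le j\le n$, put
$$b_j=(1,j,j^2,0,\dots,0)\in\mathbb R^m,\qquad E_j=b_j\otimes e_j .$$
Any three of the $b_j$ are linearly independent. The columns of $\sum r_jE_j$ are $r_jb_j-r_0b_0$, so the $E_j$ are linearly independent. This matrix has rank at most one exactly when the points $r_0b_0,\dots,r_nb_n$ are collinear, that is, when at most one $r_j$ is nonzero.

Let $L$ be the span of the $E_j$, and $Q$ the orthogonal projection onto $L^\perp$. We write
$$Z=\sum_{j=0}^n r_j(Z)E_j+QZ\qquad(Z\in\mathbb M).$$
For $\varphi_0(x)=\sum_j b_j\sin\langle e_j,x\rangle$, we have $Q\nabla\varphi_0=0$ and
$$r(\nabla\varphi_0)=\rho,\qquad\text{where }\rho(x)=(\cos\langle e_j,x\rangle)_{j=0}^n .$$
Put $K=\rho(\mathbb T^n)$ and $V_0=\int|\rho|^2$. Define a polynomial on $\mathbb R^{n+1}$ by
$$p(r)=\sum_{i=0}^n\Big(r_i^2+2^{n-1}\prod_{j\ne i}r_j^2\Big)-(n+1)2^n\prod_{j=0}^n r_j .$$
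Then $\partial_j^2p\ge2$ for each $j$. Since $\int\rho_i^2=1/2$ and $\int\prod_{j\ne i}\rho_j^2=\int\prod_j\rho_j=2^{-n}$, we have $J(p;\rho)=0$.

We first study $J(p;\cdot)$ on functions with well separated frequencies. Let $N\ge2$. We call $s:\mathbb T^n\to\mathbb R^{n+1}$ *$N$-separated* if it is a finite sum $s=\overline s+\sum_l\operatorname{Re}z^l$, where the $z^l$ are $\mathbb C^{n+1}$-valued trigonometric polynomials, and there are $\alpha_l>0$ with $\alpha_{l+1}\ge2\alpha_l$ such that:

- each frequency of $z_j^l$ is within distance $\alpha_l/(2N)$ of $\{te_j\mid t\ge\alpha_l\}$;
- each frequency of $z^h$ with $h<l$ has norm at most $\alpha_l/(2N)$.

**Lemma 3.4.** *Let $\psi$ be a polynomial with $J(\psi;\rho)=0$. There is $N\ge\max\{2n,\deg\psi\}$ with the following property. For every $\eta>0$ there is $C_\eta$ such that all $N$-separated $s$ satisfy*
$$J(p;s)\ge0,\qquad |J(\psi;s)|\le\eta W_N(s)+C_\eta J(p;s).$$

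*Proof.* Consider monomials in $y\in\mathbb R^{n+1}$, $z\in\mathbb C^{n+1}$ and $z^*$. We call a monomial *null* if, for some $i\ne j$, it or its conjugate contains $z_j$ but neither $z_j^*$ nor $z_i$. Put $s^l=\overline s+\sum_{h<l}\operatorname{Re}z^h$.

A null monomial of degree at most $N$, evaluated at $(s^l,z^l)$, has mean zero. Indeed, let $\lambda$ be the linear form with $\lambda(e_j)=1$, $\lambda(e_i)=-1$, and $\lambda(e_h)=0$ otherwise. Its norm is at most $\sqrt2$. After conjugation if necessary, every frequency $\xi$ of the monomial satisfies
$$\lambda(\xi)\ge\alpha_l-N\sqrt2\,\alpha_l/(2N)>0.$$

Write $\equiv$ for equality modulo null monomials. Expansion gives $(y_i+\operatorname{Re}z_i)^2\equiv y_i^2+\frac12|z_i|^2$ and
$$\prod_{j\ne i}(y_j+\operatorname{Re}z_j)^2\equiv\prod_{j\ne i}\big(y_j^2+\tfrac12|z_j|^2\big),\qquad
\prod_j(y_j+\operatorname{Re}z_j)\equiv\prod_jy_j+2^{-n}\operatorname{Re}\prod_jz_j .$$
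Hence $p(y+\operatorname{Re}z)-p(y)\equiv\mathcal E(y,z)$, where
$$\mathcal E(y,z)=\sum_i\Big[\tfrac12|z_i|^2+2^{n-1}\prod_{j\ne i}\big(y_j^2+\tfrac12|z_j|^2\big)-2^{n-1}\prod_{j\ne i}y_j^2-\operatorname{Re}\prod_jz_j\Big].$$
Dropping nonnegative terms, we obtain
$$\mathcal E(y,z)\ge\frac12\sum_i\Big|z_i^*-\prod_{j\ne i}z_j\Big|^2+\sum_{i\ne j}y_j^2\prod_{h\ne i,j}|z_h|^2 .\tag{3.1}$$
Summation over $l$ gives, for $N\ge2n$,
$$J(p;s)=\sum_l\int\mathcal E(s^l,z^l)\ge0 .\tag{3.2}$$

If $\mathcal E(y,z)=0$, then $|z_i|^2=\prod_jz_j$ for every $i$. By (3.1), either $z=0$, or $y=0$ and $z$ belongs to the torus
$$\mathcal K=\Big\{z\ \Big|\ |z_0|=\dots=|z_n|=1,\ \prod_jz_j=1\Big\}.$$
Since $n\ge2$, (3.1) also gives $\mathcal E(y,z)\ge|z|^2/4$ for small $|z|$, uniformly in $y$.

Next, put $R(y,z)=\psi(y+\operatorname{Re}z)-\psi(y)-\langle\nabla\psi(y),\operatorname{Re}z\rangle$. The mean of $R(0,\cdot)$ over $\mathcal K$ is $J(\psi;\rho)=0$. Every nontrivial character of $\mathcal K$ can be written as $\prod_jz_j^{k_j}$ with $\min_jk_j=0$, which is a null monomial. If this monomial is $z_i$, we replace it by the null monomial $\prod_{j\ne i}z_j^*$. Thus $R(0,\cdot)$ agrees on $\mathcal K$ with a linear combination $\Theta(z)$ of null monomials of degree at least two.

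Fix $N\ge\max\{2n,\deg\psi,\deg\Theta\}$ and put $\Delta=R-\Theta$. The linear term subtracted in $R$ also consists of null monomials, so
$$J(\psi;s)=\sum_l\int\Delta(s^l,z^l).\tag{3.3}$$
The polynomial $\Delta$ vanishes on $\{0\}\times\mathcal K$, and $|\Delta|\le C|z|^2(1+|y|+|z|)^{N-2}$. Therefore
$$|\Delta(y,z)|\le\eta|z|^2(1+|y|+|z|)^N+C_\eta\mathcal E(y,z).\tag{3.4}$$
Indeed, the first term suffices outside a large ball and near $\{0\}\times\mathcal K$. Inside the ball, the second term suffices for small $|z|$, and $\mathcal E$ is positive on the remaining compact set.

By (3.2)–(3.4), it remains to prove
$$\sum_l\int|z^l|^2(1+|s^l|+|z^l|)^N\le C(n,N)\,W_N(s).\tag{3.5}$$
The function $\sum_lz_j^l$ is obtained from $s_j'$ by a fixed smooth homogeneous multiplier, equal to $2$ on a cone around $e_j$ and to $0$ on the opposite cone. The partial sums over $h<l$ are obtained by dilates of a fixed smooth cutoff, equal to $1$ for $|\xi|\le\alpha_l/4$ and to $0$ for $|\xi|\ge\alpha_l/2$.

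Thus Proposition 2.3 bounds $\|\sum_l\pm z^l\|_t$ by $C\|s'\|_t$, uniformly in the signs. By Khintchine's inequality, the same bound holds for $(\sum_l|z^l|^2)^{1/2}$. It holds for $\sup_l|s^l-\overline s|$ by the Hardy–Littlewood maximal theorem. These bounds for $t=2$ and $t=N+2$, with Hölder's inequality, give (3.5). □

Next, we pass to arbitrary fields. Put $U(X)=\int|QX'|^2$.

**Lemma 3.5.** *Let $\psi$ be a polynomial with $J(\psi;\rho)=0$. There is $q$ such that, for every $\eta>0$ and some $C=C(\psi,\eta)$, all fields $X$ satisfy, with $r=r(X)$,*
$$J(p;r)\ge-\eta W_q(r)-CU(X),\tag{3.6}$$
$$|J(\psi;r)|\le\eta W_q(r)+C|J(p;r)|+CU(X).\tag{3.7}$$

*Proof.* By taking Fejér means, we may assume that $X$ is a trigonometric polynomial. Take $N$ from Lemma 3.4, and put $q=4N$, $W=W_q(r)$ and $U=U(X)$. We claim that, for each $\tau\in(0,1)$, there is an $N$-separated $s$ with $\overline s=\overline r$ and
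$$\int|r-s|^2\le\tau W+C_\tau U,\qquad W_{2N}(s)\le C_0W+C_\tau U .\tag{3.8}$$
Here $C_\tau$ is independent of $X$, and $C_0$ is independent of both $X$ and $\tau$.

First we create gaps in the spectrum. Let $\Gamma=8Nn$, and let $M\ge4/\tau$ be an integer. Take a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For $0\le c<M$, put
$$\mathfrak m_c(\xi)=\sum_{h\in c+M\mathbb Z}\big(\chi(\Gamma^{-h-1}|\xi|)-\chi(\Gamma^{-h}|\xi|)\big).$$
These multipliers are nonnegative and have sum one. Hence $\|\mathfrak m_cr'\|_2^2\le\|r'\|_2^2/M$ for some $c$. Put $u=r'-\mathfrak m_cr'$. By Proposition 2.3, $\|u\|_t\le C\|r'\|_t$ with $C$ independent of $M$. The frequencies of $u$ lie in the annuli
$$\gamma_l\le|\xi|\le2\gamma_{l+1}/\Gamma,\qquad\gamma_l=\Gamma^{c+lM+1}.$$

Now we localize the directions. Multiply $\hat u_j$ by an even smooth cutoff, homogeneous of degree zero and with values in $[0,1]$. We require it to equal $1$ on an open cone $\mathcal C_j$ containing $\pm e_j$, and to vanish if $\operatorname{dist}(\xi,\mathbb Re_j)>\Gamma^{-M}|\xi|$. Call the result $s_j'$, and put $s=\overline r+s'$.

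Let $z_j^l$ be twice the part of $s_j'$ with frequencies in the $l$-th annulus and $\langle\xi,e_j\rangle>0$. These frequencies are within $2\gamma_l/\Gamma$ of $\mathbb Re_j$. Thus $s$ is $N$-separated with $\alpha_l=\gamma_l/(2n)$.

Consider the compact set of matrices $Z=b\otimes\xi$ with $|b|=|\xi|=1$ and $\xi\notin\mathcal C_j$. On this set, $QZ=0$ implies that $Z$ is a nonzero multiple of some $E_i$ with $i\ne j$. Hence, for every $\tau_1>0$,
$$r_j(Z)^2\le\frac{\tau_1}{n+1}|r(Z)|^2+C(M,\tau_1)|QZ|^2$$
on this set. We apply this to the real and imaginary parts of the Fourier coefficients of $X'$. For $v=u-s'$, we obtain
$$\|v\|_2^2\le\tau_1W+C(M,\tau_1)U .$$
By the Cauchy–Schwarz inequality and Proposition 2.3,
$$\int|v|^2(1+|\overline r|+|v|)^{2N}\le C_M\|v\|_2W^{1/2}\le W+C_M^2\|v\|_2^2 .$$
The choice $\tau_1=\min\{\tau/4,C_M^{-2}\}$ proves (3.8).

Let $F$ be $p$ or $\psi$. Since $\overline s=\overline r$, Taylor's formula at $\overline r$ and (3.8) give
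$$|J(F;r)-J(F;s)|\le C\|r-s\|_2\big(W_{2N}(r)+W_{2N}(s)\big)^{1/2}\le C\sqrt\tau\,W+C_\tau'U .$$
Since $J(p;s)\ge0$, this proves (3.6). For (3.7), apply Lemma 3.4 with $\eta/(2C_0)$ in place of $\eta$, and then choose $\tau$ small. □

Let $\mathcal P$ be the space of polynomials of degree at most $d$ in $(r,\zeta)\in\mathbb R^{n+1}\times L^\perp$, with a fixed norm. Let $\mathcal I$ be the subspace of those which vanish on $K\times L^\perp$. The next lemma is a maximum principle.

**Lemma 3.6.** *Let $H\in\mathcal I$ and $H(0)=0$. Assume that $H$ is convex in each $r_j$, and convex along $(0,QZ)$ for each $Z$ of rank one. Then $H=0$.*

*Proof.* Let $r_1=\cos t_1$ and $r_2=\cos t_2$ with $t_1,t_2\in[\pi/3,2\pi/3]$, and let $r_j\in\{-1,1\}$ for $j\ge3$. Then $(r_0,\dots,r_n)\in K$ for both values
$$r_0=\cos(t_1\pm t_2)\prod_{j\ge3}r_j .$$
One of these is at least $1/2$, and the other is at most $-1/2$. Convexity in $r_0$, and then in the $r_j$ with $j\ge3$, gives $H\le0$ on $[-1/2,1/2]^{n+1}\times L^\perp$.

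If $H$ vanishes at an interior point of this set, then it vanishes near that point along each direction of convexity. These directions span the space. Hence $H$ vanishes near the origin, and $H=0$. □

Define a probability measure $\nu$ on $K$ by $\int\chi\,d\nu=V_0^{-1}\int|\rho|^2\chi(\rho)$. We now choose the way in which fields will be made to leave $L$.

**Lemma 3.7.** *There are a smooth $w:\mathbb T^n\to\mathbb R^m$, a bounded Borel map $a_0:K\to L^\perp$ with $Q\nabla w=a_0(\rho)$ almost everywhere, and $\sigma>0$ with the following property. Let $\pi$ be a probability measure on $\mathbb R^{n+1}\times L^\perp$ with first marginal $\nu$ and*
$$\int|\zeta-a_0(r)|^2\,d\pi\le3(n+1)\sigma .\tag{3.9}$$
*Then every $H\in\mathcal P$ which vanishes $\pi$-almost everywhere belongs to $\mathcal I$.*

*Proof.* Let $\mathcal P_1$ be a complement of $\mathcal I$ in $\mathcal P$. There are finitely many $(x^l,\zeta^l)\in\mathbb T^n\times L^\perp$ such that no nonzero element of $\mathcal P_1$ vanishes at all the points $(\rho(x^l),\zeta^l)$. This condition is open, so we may assume that the points $\pm x^l$ are all distinct. Choose a smooth odd $w$ with $\nabla w(x^l)=\zeta^l$.

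If $\rho(\tilde x)=\rho(x)$, then $\langle e_j,\tilde x\rangle=\pm\langle e_j,x\rangle$ modulo $2\pi$ for each $j$. Unless $\tilde x=\pm x$, it follows that $\sum_{j\in S}\langle e_j,x\rangle\in\pi\mathbb Z$ for a nonempty proper subset $S$ of $\{0,\dots,n\}$. This happens only on a closed null set. Since $Q\nabla w$ is even, it has the form $a_0(\rho)$ outside that set.

Suppose that no $\sigma$ works. Then there are measures $\pi_k$ with first marginal $\nu$ and $\int|\zeta-a_0|^2d\pi_k\to0$, and unit vectors $H_k\in\mathcal P_1$ vanishing $\pi_k$-almost everywhere. The $\pi_k$ converge weakly to the image of $\nu$ under $r\mapsto(r,a_0(r))$. Its support is the range of $(\rho,Q\nabla w)$. A cluster point of $(H_k)$ vanishes on this range, which contains all $(\rho(x^l),\zeta^l)$. This is a contradiction. □

We can now define the counterexample. Choose a polynomial map $a:\mathbb R^{n+1}\to L^\perp$ with
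$$a(0)=0,\qquad\int a(\rho)=0,\qquad\int|a(\rho)-Q\nabla w|^2<\sigma V_0/2 .\tag{3.10}$$
This is possible because the distribution of $\rho$ has no atom at $0$. We can thus approximate $a_0$ in mean square by polynomials which are small at $0$. Since $\int Q\nabla w=0$, a small correction $c_1+c_2|r|^2$ gives the two equalities.

Put $\kappa=V_0^{-1}\int|a(\rho)|^2$. For $Y=(r,\zeta)$, define
$$G(Y)=|\zeta|^2-2\langle a(r),\zeta\rangle+(\kappa-\sigma)|r|^2,\qquad\omega_k(Y)=\sum_{j=1}^k\frac{|Y|^{2j}}{j!}.$$
For $Y_0=(\rho,Q\nabla w)$, we have
$$J(G;Y_0)=\int|Q\nabla w-a(\rho)|^2-\sigma V_0<-\sigma V_0/2 .$$
Fix $\mu>0$ with $\mu\int e^{|Y_0|^2}\le\sigma V_0/2$, and put $G_k=G+\mu\omega_k$. Then $J(G_k;Y_0)<0$ for all $k$. Define
$$f_k(Z)=p(r(Z))+\frac1k\,G_k\big(r(Z),QZ/\varepsilon_k\big).\tag{3.11}$$

We choose $\varepsilon_k\in(0,1/k]$ so small that two conditions hold. The first is
$$J(f_k;\nabla\varphi_0+\varepsilon_k\nabla w)<0 .\tag{3.12}$$
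It can be met because the left side tends to $J(G_k;Y_0)/k$ as $\varepsilon_k\to0$. The second is that every field $X$ satisfies
$$J(p;r(X))\ge-k^{-2}\,W_{q_0}\big((r(X),QX/\varepsilon_k)\big),\tag{3.13}$$
where $q_0$ is the exponent of Lemma 3.5 for $\psi=0$. It can be met by (3.6).

By (3.12), no $f_k$ is Morrey quasiconvex. For large $k$, the polynomial $f_k$ is coercive. The following lemma describes all fields which violate Morrey's inequality for $f_k$.

**Lemma 3.8.** *Let $X_k$ be fields with $J(f_k;X_k)<0$ for infinitely many $k$. Put $Y_k=(r_k,\zeta_k)=(r(X_k),QX_k/\varepsilon_k)$ and $V_k=\int|r_k'|^2$. Along a subsequence, $V_k>0$ and the following statements hold.*

(i) *The sequence $\overline Y_k$ is bounded, $J(\omega_k;Y_k)=O(V_k)$, $W_q(Y_k)=O(V_k)$ for each $q$, and $J(f_k;X_k)=o(V_k)$.*

(ii) *The probability measures $\pi_k$ given by $\int\chi\,d\pi_k=V_k^{-1}\int|r_k'|^2\chi(Y_k')$ converge weakly to a measure $\pi$ which has first marginal $\nu$ and satisfies (3.9).*

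*Proof.* Put $\Omega_k=J(\omega_k;Y_k)>0$. We use the elementary inequality
$$|y+h|^{2j}-|y|^{2j}-2j|y|^{2j-2}\langle y,h\rangle\ge c_j|h|^2(|y|+|h|)^{2j-2},\qquad c_j>0.$$
It gives $W_q(Y_k)\le C_q\Omega_k$ for $k>q$. By (3.13),
$$J(G;Y_k)+\mu\Omega_k<-kJ(p;r_k)\le C\Omega_k/k$$
for large $k$. Hence $J(G;Y_k)\le-\mu\Omega_k/2$ for large $k$.

The polynomial $G-|\zeta|^2$ is affine in $\zeta$. By Taylor's formula, there is a fixed $q_1$ such that
$$\frac\mu2\Omega_k\le-J(G;Y_k)\le C\int|r_k'||Y_k'|(1+|\overline Y_k|+|Y_k'|)^{q_1}\le CV_k^{1/2}\Omega_k^{1/2}.$$
Thus $\Omega_k\le CV_k$, and $W_q(Y_k)=O(V_k)$ for each $q$. Since $|\overline Y_k|V_k\le W_1(Y_k)$, the means are bounded. Moreover, $J(G_k;Y_k)=O(V_k)$, so
$$-CV_k/k^2\le J(p;r_k)\le CV_k/k .$$
This proves (i).

We prove (ii). We have $U(X_k)=\varepsilon_k^2\int|\zeta_k'|^2=o(V_k)$. Let $\psi$ be any polynomial, and apply (3.7) to $\psi-V_0^{-1}J(\psi;\rho)|\cdot|^2$. We obtain
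$$J(\psi;r_k)/V_k\longrightarrow J(\psi;\rho)/V_0 .\tag{3.14}$$
By linearity, $\psi$ may be replaced on the left by polynomials $\psi_k\to\psi$ of bounded degree.

Pass to a subsequence with $\overline r_k\to y$. By (i), each moment of $\pi_k$ is bounded. Hence we may assume that $\pi_k$ converges, weakly and with all moments, to a probability measure $\pi$. For a polynomial $\chi$, apply (3.14) to $\psi_k(r)=|r-\overline r_k|^2\chi(r-\overline r_k)$. This gives
$$V_0\int\chi(r)\,d\pi=\int|\rho-y|^2\chi(\rho-y)-|y|^2\chi(-y).$$
Take $\chi(r)=(1-|r+y|^2/(n+1))^{2j}$ and let $j\to\infty$. The left side is nonnegative and the right side tends to $-|y|^2$. Therefore $y=0$. The first marginal of $\pi$ then has the same moments as the compactly supported measure $\nu$, and hence equals $\nu$.

Finally, we use the identity
$$\begin{aligned}J(G;Y_k)={}&\int|\zeta_k'-a(r_k)+a(\overline r_k)|^2-J\big(|a-a(\overline r_k)|^2;r_k\big)\\&-2\big\langle\overline\zeta_k,J(a;r_k)\big\rangle+(\kappa-\sigma)V_k .\end{aligned}$$
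By (3.10) and (3.14), the second and third terms are $-\kappa V_k+o(V_k)$ and $o(V_k)$. Since $J(G;Y_k)<0$, the first term is at most $(\sigma+o(1))V_k$. Passing to the limit,
$$\int\frac{|\zeta-a(r)|^2}{\max\{|r|^2,n+1\}}\,d\pi\le\sigma .$$
The denominator equals $n+1$ on $K$. By (3.10), we also have $\int|a-a_0|^2d\nu\le(n+1)\sigma/2$. These two bounds give (3.9). □

*Proof of Theorem 3.3.* We show that $f=f_k$ has both properties for all large $k$.

For (i), it suffices to treat Morrey quasiconvex polynomials of degree at most $d$. Indeed, these include all null Lagrangians, and Morrey's inequality is preserved under suprema.

Suppose that, for infinitely many $k$, there are such a polynomial $g_k$ and a field $X_k$ with $J(e^{f_k+g_k};X_k)<0$. Put
$$h_k=(f_k+g_k)(X_k)-(f_k+g_k)(\overline X_k).$$
Then $\int e^{h_k}<1$, and hence $J(f_k;X_k)\le\int h_k<0$. We pass to the subsequence of Lemma 3.8. Since $e^t-1-t\ge\frac13\min\{1,t^2\}$,
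$$\int\min\{1,h_k^2\}\le-3J(f_k;X_k)=o(V_k).\tag{3.15}$$

Define elements of $\mathcal P$ by
$$\tilde g_k(r,\zeta)=g_k\Big(\overline X_k+\sum_jr_jE_j+\varepsilon_k\zeta\Big)-g_k(\overline X_k),$$
$$H_k(r,\zeta)=\tilde g_k(r,\zeta)+p(\overline r_k+r)-p(\overline r_k)+\frac1k\big\langle\nabla G_k(\overline Y_k),(r,\zeta)\big\rangle .$$
The function $k(h_k-H_k(Y_k'))$ is the first-order Taylor remainder of $G_k$ at $\overline Y_k$. The remainder of $\omega_k$ is nonnegative and has integral $J(\omega_k;Y_k)$. By Lemma 3.8 (i), it follows that $\int|h_k-H_k(Y_k')|=O(V_k/k)$. Thus (3.15) gives
$$\int\frac{\min\{1,H_k^2\}}{1+|r|^2}\,d\pi_k\le\frac1{V_k}\int\min\{1,H_k(Y_k')^2\}\longrightarrow0 .\tag{3.16}$$

Since $g_k$ is rank-one convex, $\tilde g_k$ is convex in each $r_j$, and along $(\varepsilon_kr(Z),QZ)$ for each $Z$ of rank one. In particular, $\partial_{r_0}^2H_k\ge2$, so the norms $\|H_k\|$ are bounded away from zero.

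Along a subsequence, $H_k/\|H_k\|$ converges to a unit vector $H\in\mathcal P$ with $H(0)=0$. This limit is convex in each $r_j$. It is also convex along each $(0,QZ)$, because $p$ contributes only $O(\varepsilon_k^2)$ to the second derivative along $(\varepsilon_kr(Z),QZ)$ at any fixed point.

By (3.16), $H$ vanishes $\pi$-almost everywhere. Lemma 3.7 gives $H\in\mathcal I$, and Lemma 3.6 gives $H=0$. This contradiction proves that $e^{f_k+g}$ is Morrey quasiconvex. The last assertion of (i) follows from Proposition 2.2 (i).

Suppose that (ii) fails for infinitely many $k$, with fields $X_k$ and nonconstant null Lagrangians $g_k$. Since $J(g_k;X_k)=0$, the constant value of $g_k(X_k)$ is $g_k(\overline X_k)$. Hence $\tilde g_k$, defined as above, is nonzero and vanishes at the origin and $\pi_k$-almost everywhere. A cluster point of $\tilde g_k/\|\tilde g_k\|$ again contradicts Lemmas 3.6 and 3.7. □

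## 4. Discussions and applications

In this section, we compare supremal $\mathbb M$-quasiconvexity with rank-one convexity, and give consequences of Theorem 3.3.

**4.1. Šverák's example.** The following theorem explains why our construction has to move the test fields out of the subspace $L$.

**Theorem 4.1.** *Let $B\in\mathbb M$ satisfy $B\xi\ne0$ for all $\xi\in\mathbb Z^n\setminus\{0\}$. Assume that $A$ contains $tB$ for arbitrarily large $t$, and that $f$ is continuous and supremally $A$-quasiconvex. Then $J(f;X)\ge0$ for every field $X$ with $\langle B,X'\rangle=0$.*

*Proof.* Suppose not. After mollification, we may assume that $X$ is smooth and $J(f;X)=-3\eta<0$. Take $w$ from Proposition 2.4 for $h=f(X)$, and put $F_t=f-t\langle B,\cdot\rangle$. For large $t$,
$$F_t(X+\nabla w/t)-F_t(\overline X)=f(X+\nabla w/t)-\langle B,\nabla w\rangle-f(\overline X)\le-\eta$$
everywhere. This contradicts Proposition 2.2 (ii). □

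**Corollary 4.2.** *For $m\ge3$ and $n\ge2$, supremal $\mathbb M$-quasiconvexity lies strictly between Morrey quasiconvexity and rank-one convexity.*

*Proof.* By Theorems 3.2 and 3.3, we only need a rank-one convex function which is not supremally $\mathbb M$-quasiconvex. The function of [16], applied to the upper left $3\times2$ block, is rank-one convex and violates Morrey's inequality for
$$\varphi=(\sin x_1,\sin x_2,\sin(x_1+x_2),0,\dots,0).$$
Let $B$ have first row $(0,\beta_2,\dots,\beta_n)$ with rationally independent $\beta_j$, second row $(1,0,\dots,0)$, and all other rows zero. Then $\langle B,\nabla\varphi\rangle=0$, and Theorem 4.1 applies. □

**4.2. Sums and logarithms.** By (1.1), a convex cone of quasiconvex functions which contains all linear functions consists of convex functions. A related theorem of Montel [11] states that a positive function $F$ has a convex logarithm if and only if $e^{\langle v,\cdot\rangle}F$ is convex for every $v$. Both statements fail in the vectorial setting.

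**Corollary 4.3.** *Let $m\ge3$ and $n\ge2$.*

(i) *There is a convex cone of supremally quasiconvex functions on $\mathbb M$ which contains all polyconvex functions, and also contains a function which is not Morrey quasiconvex.*

(ii) *There is a positive real-analytic $F$ such that $e^gF$ is Morrey quasiconvex for every null Lagrangian $g$, but $\log F$ is not Morrey quasiconvex.*

*Proof.* Take $f$ from Theorem 3.3. For (i), use the cone $\{tf+g\mid t\ge0,\ g\text{ polyconvex}\}$. For (ii), put $F=e^f$. □

**4.3. The remaining cases.** By Theorem 3.2, statement (1.2) holds in every dimension in which rank-one convexity implies Morrey quasiconvexity, in particular for $m=1$ or $n=1$. Our construction needs three linearly independent vectors $b_j$, so it does not cover $m=2$, $n\ge2$.

Additionally, the polynomial in Theorem 3.3 depends on $d$. We do not know whether a continuous $f$ must be Morrey quasiconvex if $f+g$ is supremally quasiconvex for every Morrey quasiconvex $g$.
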